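\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{theorem}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\textsf{\upshape E}}
\newcommand{\prob}{\textsf{\upshape Pr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{The Short-Side Advantage in Random Matching Markets\\[2mm] on Well-Connected Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stable matchings when a fixed bipartite graph specifies which doctors and hospitals are compatible, and agents rank their neighbours uniformly and independently at random. On complete graphs and on sufficiently dense random graphs, a slight imbalance is known to give the short side a large advantage. We prove that this happens on every $\Delta$-regular graph with $n$ vertices on each side whose algebraic connectivity is at least $\log^{10} n$. If one hospital closes then, with high probability, doctor-proposing deferred acceptance gives the hospitals an average rank of $(1+o(1))\log n$ and the doctors an average rank of $(1+o(1))\Delta/\log n$, and almost every agent has a unique stable partner. The theorem extends to irregular graphs with a bounded doubly stochastic scaling, and to random subgraphs, in the regular case down to average degree $(1+\varepsilon)\log^2 n$. The connectivity requirement is optimal up to a polylogarithmic factor: the conclusion can fail with degree $n/2$ and algebraic connectivity at least $\log^{-4} n$.
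\end{abstract}

\section{Introduction}

In this paper, we ask which matching markets exhibit the short-side advantage. Suppose that $n$ doctors and $n$ hospitals have complete, uniformly random preference lists. The doctor-proposing deferred-acceptance algorithm then gives the doctors an average rank of order $\log n$, and the hospitals an average rank of order $n/\log n$~\cite{Pit89,Wil72}. Ashlagi, Kanoria and Leshno~\cite{AKL17} discovered that closing one hospital exchanges these two quantities and makes the stable matching essentially unique. Kanoria, Min and Qian~\cite{KMQ} asked how far this survives when only some pairs are compatible. If the compatibility graph is itself uniformly random, the answer depends on whether its average degree exceeds $\log^2 n$~\cite{KMQ,PS25}.

Compatibility, however, is usually shaped by geography and specialization. The graph may have clusters, bottlenecks and a large diameter, and it is not clear why the closure of one hospital should be felt far away. We show that it is felt everywhere under a weak deterministic condition. For a regular graph, it suffices that the algebraic connectivity, which is the difference between the two largest adjacency eigenvalues, is at least $\log^{10} n$. The average ranks then obey the same formulas as in the complete market, including the leading constants, and the core is small. A large degree is no substitute for such a condition, even when every agent is compatible with half of the other side.

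Our starting point is the paper of Mauras, Pra\l{}at and Vetta~\cite{MPV25}, who analyze the complete market by following the proposals of the long side. They show that the algorithm cannot stop until some hospitals are heavily demanded, and that heavy demand cannot be confined to a few hospitals. We prove a sharp version of the second statement on general graphs: at the end of the algorithm, a suitable measure of demand is asymptotically the same at \emph{every} hospital.

Section~\ref{sec:background} describes the model and earlier work. Section~\ref{sec:result} states our results and outlines the argument. The proofs are in Section~\ref{sec:proof}.

\section{Background}\label{sec:background}

\subsection{The Stable Matching Problem}

A \emph{market} consists of doctors, hospitals, and a set of \emph{acceptable} doctor--hospital pairs. Each agent strictly ranks its acceptable partners and prefers any of them to being unmatched. A matching of acceptable pairs is \emph{stable} if no acceptable pair prefer each other to their current assignments. Two agents are \emph{stable partners} if some stable matching pairs them. The \emph{rank} that an agent obtains is the position of its partner on its list, or the length of the list plus one if it is unmatched.

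\subsection{The Deferred-Acceptance Algorithm}

In the doctor-proposing algorithm of Gale and Shapley~\cite{GS62}, a doctor who is not currently held proposes to the next hospital on her list. Each hospital holds the best proposal it has received and rejects the others. We use the following classical facts~\cite{GS62,MW70,MW71}. The set of proposals made does not depend on the order in which the doctors are called. The outcome is stable, and it gives every doctor her best stable partner and every hospital its worst. All stable matchings match the same set of agents. Order independence also holds when a doctor and a hospital may be joined by several contracts, which both of them rank separately~\cite{HM05}.

\subsection{The Random Matching Model}

Let $G$ be a bipartite graph on a set $D$ of $n$ doctors and a set $H$ of $n$ hospitals. We write $d\sim h$ for adjacency. An arbitrary fixed set of $k\ge1$ hospitals is \emph{closed}, and the other hospitals are \emph{open}. Each edge at an open hospital is acceptable independently with probability $q$; the case $q=1$ is allowed. Every agent then ranks its acceptable partners uniformly and independently at random. For a matching $\mu$, let $A_D(\mu)$ be the average rank obtained by the doctors, and $A_H(\mu)$ the average rank obtained by the open hospitals.

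The case $G=K_{n,n}$, $q=1$ is the model of~\cite{AKL17,CT22,MPV25}. Kanoria et al.~\cite{KMQ} let each agent on one side list a fixed number of uniformly random partners. For small imbalances, they find a short-side advantage when this number is $\omega(\log^2 n)$, and none when it tends to infinity but is $o(\log^2 n)$. Potukuchi and Singh~\cite{PS25} study $G=K_{n,n}$ with general $q$. For $k=o(n)$, they prove that $qn=\log n\cdot\log(n/k)$ is a sharp threshold for all open hospitals to be matched, and they bound the expected rank of the doctors from below. When no hospital is closed the threshold is $qn=\log^2 n$; see also Pittel~\cite{Pit24}.

Less is known about markets with structure. Rheingans-Yoo~\cite{RY24} shows that localized preferences can keep the core large despite an imbalance. Ashlagi, Braverman and Zhao~\cite{ABZ23} study complete lists drawn from a logit model with bounded score ratios. They describe the distribution of ranks, up to one global parameter, by means of a doubly stochastic scaling, and they suggest that a spectral gap bounded away from zero could replace their boundedness assumption. Our model is different, but both of these ideas appear below.

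\section{Our Result}\label{sec:result}

In the complete and the uniformly random models, each proposal goes to an almost uniformly random member of the whole market. This is what spreads demand evenly, and it underlies both the coupon-collector arguments of~\cite{AKL17,CT22,PS25} and the union bound of~\cite{MPV25}. On a fixed graph, the destination of a proposal depends on who makes it. The rejection chain becomes a walk on $G$ that changes its own environment, and it might spend most of its time in one region. Our main task is to rule this out.

\subsection{Statement of the Result}

We call $G$ \emph{$\kappa$-scalable} if there are weights $a_d,b_h\in[1/\kappa,\kappa]$ and a number $\Delta>0$ such that the $H\times D$ matrix
\[
P_{hd}=\frac{a_db_h}{\Delta}\,\ind[d\sim h]
\]
is doubly stochastic, with the normalization $\sum_d 1/a_d=\sum_h 1/b_h=n$. A $\Delta$-regular graph is $1$-scalable. More generally, positive weights of this kind exist whenever $G$ is connected and each edge lies in a perfect matching~\cite{SK67}; our assumption is that they are bounded. Define $L$ and $L'$ by
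\[
\sum_{d\in D}e^{-L/a_d}=k\qquad\text{and}\qquad\sum_{h\in H}e^{-L'/b_h}=1 .
\]
For a regular graph, $L=\log(n/k)$ and $L'=\log n$. The \emph{algebraic connectivity} $\lambda$ of $G$ is the minimum of $\sum_{d\sim h}(f_d-f_h)^2$ over all unit vectors $f\in\R^{D\cup H}$ with zero sum. An event holds \emph{asymptotically almost surely} (\emph{a.a.s.}) if its probability tends to one as $n\to\infty$.

\begin{theorem}\label{thm:main}
Fix $\kappa\ge1$ and $\varepsilon>0$. Let $G$ be $\kappa$-scalable, and suppose that
\[
\lambda\ge\log^{10}n,\qquad 1\le k\le\frac{\lambda}{\log^3 n},\qquad q\Delta\ge(1+\varepsilon)LL'.
\]
Let $\mu$ be the outcome of the doctor-proposing deferred-acceptance algorithm. Then a.a.s.\ every open hospital is matched,
\[
A_H(\mu)=(1+o(1))\,L,\qquad A_D(\mu)=(1+o(1))\,\frac{q\Delta}{L},
\]
and only $o(n)$ agents have more than one stable partner.
\end{theorem}

When $q=1$, the third condition follows from the first for large $n$. Every other stable matching is at least as favourable to the hospitals as $\mu$, and at most as favourable to the doctors. For $G=K_{n,n}$ we have $\lambda=n$, and for $k\le n/\log^3n$ we recover the ranks of~\cite{AKL17} and the upper bound on the threshold of~\cite{PS25}. The lower bound of~\cite{PS25} shows that $1+\varepsilon$ cannot be replaced by $1-\varepsilon$.

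The graph need not be an expander, since the normalized gap $\lambda/\Delta$ may be as small as $\log^{10}n/\Delta$. For example, the theorem covers two complete markets of equal size in which every agent also has $\lceil\log^{10}n\rceil$ neighbours in the other market. It also covers a square torus with one doctor and one hospital at each site, where agents are compatible within a given $\ell_\infty$-distance. There $\lambda=\Theta(\Delta^2/n)$, so $\Delta\ge C\sqrt n\log^5n$ suffices.

Our second result shows that the bound on $\lambda$ cannot be lowered by more than a polylogarithmic factor.

\begin{theorem}\label{thm:example}
Let $n$ be even and $\log^3n\le w\le n/\log^2n$. For large $n$ there is an $(n/2)$-regular graph with $\lambda\ge1/(w\log n)$ on which, for $k=q=1$, the doctor-proposing algorithm gives $A_H(\mu)=\Omega(w/\log n)$, a.a.s.
\end{theorem}

Taking $w=\log^3n$ gives $\lambda\ge\log^{-4}n$ and $A_H(\mu)=\Omega(\log^2n)$. We have not optimized the exponents $10$ and $-4$, and we do not claim that the spectral condition is necessary for each individual graph.

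\subsection{Sketch of the Argument}

We first treat short lists, for which $q\Delta$ is not much larger than $\log^2n$. We pad each doctor's list with a very large number of \emph{decoy} applications, sent cyclically to all of her neighbours in $G$. A hospital prefers any genuine application to any decoy, so the outcome is unchanged if no decoy survives (Lemma~\ref{lem:decoys}). After padding, each doctor applies to all of her neighbours essentially equally often.

A hospital with $N$ applications holds each of them with probability $1/N$. This gives a martingale which compares the number of applications made by a doctor with the number received by the hospital that holds her (Lemmas~\ref{lem:one} and~\ref{lem:all}). It follows that demand is almost harmonic for the following walk: move from a hospital to a random neighbouring doctor, and then to the hospital that holds her. We know nothing about the matching used in the second step. But it is a permutation, and so it cannot undo the gain in entropy from the first step. This is enough to show that demand is almost constant (Lemma~\ref{lem:flat}).

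The constant is determined by the fact that $k$ doctors are left over (Lemma~\ref{lem:level}). The ranks follow. So does the smallness of the core, since closing one more hospital hardly changes the constant (Lemma~\ref{lem:sparse}). Finally, we pass to long lists by repeatedly doubling the lists of the doctors and halving those of the hospitals (Lemma~\ref{lem:window}).

\section{The Proof}\label{sec:proof}

\subsection{Inequalities and Conventions}

We use Chernoff's bound $\prob(|X-\E X|\ge t)\le2\exp(-t^2/(2\E X+2t/3))$ for a sum $X$ of independent indicators, and Hoeffding's bound $\prob(|X-\E X|\ge t)\le2\exp(-2t^2/(jb^2))$ for a sum of $j$ independent variables in $[0,b]$. For probability vectors $\alpha$ and $\alpha'$, we also use the inequalities (see~\cite[Section~2.4]{Tsy09})
\begin{equation}\label{eq:kl}
\sum_i\alpha_i\log\frac{\alpha_i}{\alpha'_i}\ \ge\ \max\Big\{\tfrac12\|\alpha-\alpha'\|_1^2,\ \sum_i\big(\sqrt{\alpha_i}-\sqrt{\alpha'_i}\big)^2\Big\}.
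\end{equation}
We write $\Ent(\alpha)=-\sum_i\alpha_i\log\alpha_i$, and $\|\cdot\|$ for the Euclidean norm. The letter $C$ and all implicit constants depend only on $\kappa$, $\varepsilon$ and, where it appears, a fixed $\eta\in(0,1)$. All estimates are uniform over the graphs, closed sets and agents concerned.

Every degree of $G$ lies between $\Delta/\kappa^2$ and $\kappa^2\Delta$. Testing the definition of $\lambda$ on the centred indicator of a vertex shows that $\lambda$ is at most twice the minimum degree. Hence $\Delta=\Omega(\log^{10}n)$, $\Delta=O(n)$ and $k=O(\Delta/\log^3n)$. Also $\kappa^{-1}\log(n/k)\le L\le\kappa\log(n/k)$, so $L\to\infty$ and $L=O(\log n)$. Similarly, $L'=\Theta(\log n)$. We often use the identity $\sum_{h\sim d}b_h/\Delta=1/a_d$.

In Observations 1--6 the lists are short. We write $p$ in place of $q$, and assume that
\begin{equation}\label{eq:sparse}
(1+\varepsilon)LL'\le p\Delta\le\ell,\qquad\text{where }\ \ell=2\log^2n\,\log\log n .
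\end{equation}
In particular, $p=o(1)$. In Observations 1--5 we allow $k\le2\lambda/\log^3n$, so that we may later close one more hospital.

\subsection{Observation 1}

Allowing redundant proposals is a classical device~\cite{Wil72,KMP90}. Ours differ in that they may be accepted, and in that they greatly outnumber the real proposals.

Define $\pi$ by $(1-\pi)^n=1-p$, so that $p\le n\pi\le p/(1-p)$. Each edge at an open hospital carries $n$ \emph{applications}, one for each \emph{round} $1,\dots,n$. Each application is \emph{marked} independently with probability $\pi$. The first marked application on an edge, if there is one, is \emph{genuine}, and all others are \emph{decoys}. Applications receive independent \emph{scores}, uniform on $(0,1)$ if genuine and uniform on $(1,2)$ otherwise. Hospitals prefer lower scores. A doctor orders her applications by round, and within each round by one uniformly random order of her open neighbours. The genuine applications form a market with exactly the distribution of our model. We call it the \emph{genuine market}.

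The \emph{padded algorithm} is deferred acceptance on all the applications. Doctors enter in a fixed order, and the next one enters only when the previous rejection chain has ended. A doctor \emph{quits} when all of her applications have been rejected. We stop at the time $\tau$ when the $k$-th doctor quits. This time exists, since there are only $n-k$ open hospitals. If every open hospital has received an application by time $\tau$, then every doctor is held or has quit, and the run is complete.

\begin{lemma}\label{lem:decoys}
Let $\nu$ be a stable matching of the genuine market. The padded algorithm never rejects the genuine application of a pair in $\nu$. Moreover:
\begin{enumerate}
\item[(a)] If $h$ receives a genuine application from $d$, then $h$ is matched in $\nu$ and weakly prefers $\nu(h)$ to $d$.
\item[(b)] If every open hospital holds a genuine application at time $\tau$, then these applications form the doctor-optimal stable matching of the genuine market.
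\end{enumerate}
\end{lemma}

\begin{proof}
As long as no genuine application of a pair in $\nu$ has been rejected, a doctor $d$ who submits a genuine application to $h$ weakly prefers $h$ to her assignment in $\nu$. By stability, $h$ is matched in $\nu$ and weakly prefers $\nu(h)$ to $d$. Decoys never beat genuine applications, so there cannot be a first such rejection. This also proves~(a). In~(b), every hospital that a doctor prefers to her assignment has rejected her genuine application for a better one, so the matching is stable. By the first claim, all doctors weakly prefer it to $\nu$.
\end{proof}

Let $x_d=i/n$ if the last application of $d$ up to time $\tau$ belongs to round $i$, and let $x_d=0$ if she has not entered. For every hospital, open or closed, put
\[
S_h=\sum_{d\sim h}x_d\qquad\text{and}\qquad F_h=\frac{b_hS_h}{\Delta}=\sum_dP_{hd}\,\frac{x_d}{a_d}.
\]
We call $F_h$ the \emph{demand} at $h$; note that $0\le F_h\le\kappa$. For open $h$ and $d\sim h$, let $N_{hd}$ be the number of applications submitted by $d$ to $h$, and let $N_h=\sum_dN_{hd}$. Then
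\begin{equation}\label{eq:rounding}
nx_d-1\le N_{hd}\le nx_d,\qquad S_h-O(1)\le N_h/n\le S_h .
\end{equation}

An application is \emph{fresh} if no earlier application on its edge is marked. By the principle of deferred decisions, we may assume that $h$ reads the scores of its fresh applications, in order of arrival, from an infinite \emph{stack}. All entries of all stacks are independent. Each is uniform on $(0,1)$ with probability $\pi$, and uniform on $(1,2)$ otherwise. Applications that are not fresh lie on acceptable edges. By Chernoff's bound, with probability $1-O(n^{-2})$ every hospital has $O(\ell)$ acceptable edges, and then every open $h$ satisfies
\begin{equation}\label{eq:fresh}
n\big(S_h-O(\ell)\big)\ \le\ \#\{\text{entries read by $h$ up to time $\tau$}\}\ \le\ nS_h .
\end{equation}

\subsection{Observation 2}

Fix an open hospital $h$, and replace the rest of the market by an adversary. A \emph{strategy} repeatedly chooses a neighbour of $h$ who has an application to $h$ left and submits her next one, until it decides to stop. It learns only whether each application is accepted on arrival. The sequence of applicants and answers is the \emph{transcript} of $h$. When the strategy stops, set
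\[
m_{hd}=\frac{N_h\,\ind[h\text{ holds an application of }d]-N_{hd}}{n}\qquad(d\sim h).
\]
These numbers are determined by the transcript. They satisfy
\begin{equation}\label{eq:m}
\sum_dm_{hd}=0,\qquad m_{hd}\ge-1,\qquad\sum_d|m_{hd}|\le2\deg(h).
\end{equation}
The next lemma says that no strategy can bias them appreciably.

\begin{lemma}\label{lem:one}
For every strategy and every $d\sim h$, we have $|\E\,m_{hd}|\le\beta$, where $\beta=O(\ell^3/\Delta)=o(1)$.
\end{lemma}

\begin{proof}
Suppose first that the scores are independent with a common continuous distribution, and that the strategy sees at most their relative order. After $N$ applications, the next is the best so far with conditional probability $1/(N+1)$. Let $I$ and $I'$ indicate that the best application belongs to $d$ before and after this step. The conditional expectation of $(N+1)I'$ is $NI+\ind[d\text{ is the applicant}]$. Hence
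\begin{equation}\label{eq:martingale}
NI-\#\{\text{applications submitted by }d\}\quad\text{is a martingale.}
\end{equation}

Now define an \emph{ideal} version of $h$ by subtracting $1$ from the score of every marked decoy. Its scores are independent and identically distributed, so $\E\,m_{hd}=0$ for the ideal version. The two versions coincide outside the event $B$ that some edge at $h$ has two marks. A given edge has two marks with probability at most $(n\pi)^2/2\le p^2$. Let $B_d$ be the event that the edge $dh$ has a mark. Then
\[
\prob(B)\le\deg(h)p^2,\qquad\prob(B\cap B_d)\le p^2+\deg(h)p^3 .
\]

We claim that, in either version,
\[
\E\big(|m_{hd}|\ \big|\ \text{marks}\big)\le2+\deg(h)\,\ind[B_d].
\]
On $B_d$ this holds because $N_h\le n\deg(h)$ and $N_{hd}\le n$. Outside $B_d$, the hospital can hold $d$ only if every submitted score exceeds $1$. Condition also on the scores below $1$, and apply~\eqref{eq:martingale} to the subsequence of applications with scores above $1$. This shows that $N_h\ind[h\text{ holds }d]$ has conditional expectation at most $n$, which proves the claim. Therefore
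\[
|\E\,m_{hd}|\le4\,\prob(B)+2\deg(h)\,\prob(B\cap B_d)=O(\Delta p^2+\Delta^2p^3)=O(\ell^3/\Delta).\qedhere
\]
\end{proof}

\subsection{Observation 3}

We return to the padded algorithm and evaluate each $m_{hd}$ at time $\tau$. Define $M\in\R^D$ by
\[
M_d=\sum_{h\sim d,\ h\text{ open}}\frac{b_h}{\Delta}\,m_{hd}.
\]
By~\eqref{eq:m}, $M$ has zero sum. In fact each hospital's contribution has zero sum, so $M$ is small when tested against a slowly varying vector. For $u\in\R^D$, write
\[
\|\nabla u\|_1=\sum_{h,d}P_{hd}\,|u_d-(Pu)_h|,\qquad
\|\nabla u\|_2^2=\sum_{h,d}P_{hd}\,(u_d-(Pu)_h)^2=\|u\|^2-\|Pu\|^2 .
\]

\begin{lemma}\label{lem:all}
Fix $u\in\R^D$, and let $\sigma=\max\{\|u\|_\infty,\|\nabla u\|_2\}$. With probability at least $1-2n^{-4}$,
\[
|\langle u,M\rangle|\le C\big(\sigma\log n+\beta\|\nabla u\|_1\big).
\]
\end{lemma}

\begin{proof}
We may assume that $\sigma>0$. Put $c_{hd}=u_d-(Pu)_h$. By~\eqref{eq:m}, $\langle u,M\rangle$ is the sum over the open hospitals of $Z_h=(b_h/\Delta)\sum_{d\sim h}m_{hd}c_{hd}$, and $|Z_h|\le C\sigma$. Under any strategy, Lemma~\ref{lem:one} and~\eqref{eq:m} give $\E|m_{hd}|\le2+\beta$. Using the Cauchy--Schwarz inequality for the second moment, we obtain
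\[
|\E Z_h|\le C\beta\sum_dP_{hd}|c_{hd}|,\qquad
\E Z_h^2\le\frac C\Delta\sum_{d\sim h}c_{hd}^2\,\E|m_{hd}|\le C\sum_dP_{hd}c_{hd}^2 .
\]
Let $\theta=\pm1/\sigma$. Since $e^z\le1+z+Cz^2$ for bounded $z$, every strategy satisfies
\begin{equation}\label{eq:mgf}
\E\,e^{\theta Z_h}\le\exp\Big(\frac{C\beta}{\sigma}\sum_dP_{hd}|c_{hd}|+\frac{C}{\sigma^2}\sum_dP_{hd}c_{hd}^2\Big).
\end{equation}

Although the $Z_h$ are dependent, these bounds may be multiplied. For a partial transcript of $h$, let $V_h$ be the largest conditional expectation of $e^{\theta Z_h}$ over all ways of continuing, including stopping at once. Condition on the orders that the doctors use within rounds. Each move of the algorithm is then determined by the answers given so far. The event that a given history occurs is an intersection of events, one for each hospital, each involving only the marks and scores at that hospital. So the conditional probability that $h$ accepts the next application depends only on its own transcript and the applicant. It follows that $\prod_hV_h$ is a supermartingale.

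At time $\tau$ this product is at least $e^{\theta\langle u,M\rangle}$, and its initial value is bounded by~\eqref{eq:mgf}. Thus $\E\,e^{\theta\langle u,M\rangle}\le\exp(C\beta\|\nabla u\|_1/\sigma+C)$. Markov's inequality, for both signs of $\theta$, finishes the proof.
\end{proof}

\subsection{Observation 4}

We can now show that demand is the same throughout the market. The use of entropy increments to control almost harmonic functions is familiar from the study of random walks; see, for example,~\cite{BDKY15}.

\begin{lemma}\label{lem:flat}
With probability $1-O(n^{-2})$,
\[
\max_{h\in H}F_h-\min_{h\in H}F_h=O\left(\frac{(\log\log n)^3}{\log^2n}\right)=o\left(\frac1{\log n}\right).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an equation for $F$.} Extend the matching held at time $\tau$ to a bijection $\hat\mu:D\to H$. To do so, pair the $k$ doctors who quit with the closed hospitals, and pair the doctors who have not entered with the open hospitals that have no applications. For a doctor who has not quit,~\eqref{eq:rounding} gives
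\[
M_d=F_{\hat\mu(d)}-x_d/a_d+O(k/\Delta),
\]
where the error accounts for rounding and for her closed neighbours. For the other $k$ doctors, the same holds with error $O(1)$. The entries of $P$ are $O(1/\Delta)$, so applying $P$ yields
\begin{equation}\label{eq:harmonic}
F_h=\sum_dP_{hd}F_{\hat\mu(d)}-(PM)_h+O(k/\Delta)\qquad\text{for all }h\in H.
\end{equation}

\emph{Step 2: deterministic estimates.} Let $W=PP^\top$ and $\cL=I-W$. For $f\in\R^H$, put
\[
\cE(f)=\langle f,\cL f\rangle=\frac12\sum_{h,h'}W_{hh'}(f_h-f_{h'})^2=\sum_{h,d}P_{hd}\big(f_h-(P^\top f)_d\big)^2 .
\]
If $f$ has zero sum, then the definition of $\lambda$, applied to $(P^\top f,f)$, gives $\cE(f)\ge\gamma\|f\|^2$ with $\gamma=\lambda/(\kappa^2\Delta)$. So $P$ and $P^\top$ have norm at most $\sqrt{1-\gamma}$ on vectors with zero sum. Set $T=\lceil6\gamma^{-1}\log n\rceil$.

Let $f$ and $g$ be probability vectors on $H$ and $D$. Apply~\eqref{eq:kl} to the distributions $P_{hd}g_d$ and $P_{hd}(Pg)_h$ on the edges, and then to $P_{hd}f_h$ and $P_{hd}(P^\top f)_d$. We obtain
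\begin{equation}\label{eq:entropy}
\Ent(Pg)-\Ent(g)\ge\tfrac12\|\nabla g\|_1^2,\qquad\Ent(P^\top f)-\Ent(f)\ge\cE(\sqrt f).
\end{equation}
The second bound also uses the fact that a mean squared deviation is smallest about the mean. Next, factoring $f_h-f_{h'}$ as a difference of squares and applying Cauchy--Schwarz gives, for any $\varphi\in\R^H$,
\begin{equation}\label{eq:cs}
\langle f,\cL\varphi\rangle^2\le2\,\cE(\sqrt f)\sum_{h,h'}f_hW_{hh'}(\varphi_h-\varphi_{h'})^2 .
\end{equation}

Let $\cL^+$ be the pseudoinverse of $\cL$, let $\delta_h$ be the unit vector at $h$, and set $v_h=(W\cL^+)^{1/2}\delta_h$ and $\rho_h=\|v_h\|^2$. Since $W_{hh}\le\kappa^2/\Delta$, we have $\rho_h\le W_{hh}/\gamma\le C/\lambda$. We claim that every probability vector $f$ satisfies
\begin{equation}\label{eq:hardy}
Q(f):=\sum_{h,h'}f_hW_{hh'}\|v_h-v_{h'}\|^2\le C\left(\frac1\Delta+\frac{\cE(\sqrt f)}{\lambda}\right).
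\end{equation}
Indeed, $\sum_{h'}W_{hh'}\langle v_h,v_h-v_{h'}\rangle=(W\cL^+\cL)_{hh}=W_{hh}-1/n$, while $2\langle v_h,v_h-v_{h'}\rangle=\|v_h-v_{h'}\|^2+\rho_h-\rho_{h'}$. Averaging against $f$ gives $Q(f)+\langle f,\cL\rho\rangle\le2\kappa^2/\Delta$. As $|\rho_h-\rho_{h'}|\le C\lambda^{-1/2}\|v_h-v_{h'}\|$, inequality~\eqref{eq:cs} gives
\[
|\langle f,\cL\rho\rangle|\le C\sqrt{\cE(\sqrt f)\,Q(f)/\lambda}\le\tfrac12Q(f)+C\,\cE(\sqrt f)/\lambda ,
\]
and~\eqref{eq:hardy} follows.

\emph{Step 3: the random term.} Let $\psi=\cL^+PM$, so that $\cL\psi=PM$. Fix $h,h'\in H$. Then $\psi_h-\psi_{h'}=\langle u,M\rangle$ for the deterministic vector $u=P^\top\cL^+(\delta_h-\delta_{h'})$. We estimate the three norms in Lemma~\ref{lem:all}.

First, $\cL^+(W-W^2)\cL^+=W\cL^+$, so $\|\nabla u\|_2=\|v_h-v_{h'}\|$. Second, $u$ has zero sum, and $(I-P^\top P)^+\preceq I+P^\top P/\gamma$. By Cauchy--Schwarz,
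\[
u_d^2\le\big((I-P^\top P)^+\big)_{dd}\,\|\nabla u\|_2^2\le(1+C/\lambda)\,\|v_h-v_{h'}\|^2 .
\]
Third, $u=\sum_{t\ge0}(g_t-g'_t)$, where $g_t=P^\top W^t\delta_h$ and $g'_t=P^\top W^t\delta_{h'}$ are probability vectors. By~\eqref{eq:entropy}, $\Ent(g_{t+1})-\Ent(g_t)\ge\frac12\|\nabla g_t\|_1^2$. Entropy lies in $[0,\log n]$, so $\sum_{t<T}\|\nabla g_t\|_1\le\sqrt{2T\log n}$. The terms with $t\ge T$ sum to $o(1)$, because $\|\nabla g_t\|_1\le2\sqrt n(1-\gamma)^t$ and $\gamma=\Omega(1/n)$. The same holds for $g'_t$. Hence $\|\nabla u\|_1\le C\gamma^{-1/2}\log n$.

By Lemma~\ref{lem:all} and a union bound, with probability at least $1-2n^{-2}$,
\begin{equation}\label{eq:psi}
|\psi_h-\psi_{h'}|\le C\log n\,\big(\|v_h-v_{h'}\|+\beta\gamma^{-1/2}\big)\qquad\text{for all }h,h'\in H.
\end{equation}

\emph{Step 4: iteration.} Assume~\eqref{eq:psi}. What follows is valid for every bijection $\hat\mu$, so its dependence on $M$ does not matter. Fix $h\in H$. Define probability vectors by $f_0=\delta_h$ and $(f_{t+1})_{\hat\mu(d)}=(P^\top f_t)_d$. Iterating~\eqref{eq:harmonic} gives
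\begin{equation}\label{eq:iterate}
F_h=\langle f_T,F\rangle-\sum_{t<T}\langle f_t,\cL\psi\rangle+O(Tk/\Delta).
\end{equation}
Permuting coordinates preserves both entropy and distance from the uniform vector. So $f_T$ is within Euclidean distance $(1-\gamma)^{T/2}\le n^{-3}$ of uniform, and $\langle f_T,F\rangle$ is within $O(n^{-2})$ of the average of $F$. Also, $\sum_t\cE(\sqrt{f_t})\le\log n$ by~\eqref{eq:entropy}. Combining \eqref{eq:cs}, \eqref{eq:psi} and~\eqref{eq:hardy} with Cauchy--Schwarz in $t$,
\begin{align*}
\sum_{t<T}|\langle f_t,\cL\psi\rangle|
&\le C\log^{3/2}n\,\Big(\sum_{t<T}\big(Q(f_t)+\beta^2/\gamma\big)\Big)^{1/2}\\
&\le C\log^{3/2}n\left(\frac T\Delta+\frac{\log n}{\lambda}+\frac{T\beta^2}{\gamma}\right)^{1/2}
\le C\log^2n\left(\frac1{\sqrt\lambda}+\frac{\ell^3}{\lambda}\right).
\end{align*}
Since $\lambda\ge\log^{10}n$, this is $O((\log\log n)^3/\log^2n)$. The last term of~\eqref{eq:iterate} is $O(k\log n/\lambda)=O(1/\log^2n)$. As $h$ was arbitrary, the lemma follows.
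\end{proof}

\subsection{Observation 5}

It remains to find the common value of the demands. If it were too low, then fewer than $k$ doctors could be rejected everywhere. This part of the argument sharpens Observations 1--3 of~\cite{MPV25}. If it were too high, then the hospitals would be so selective that too many doctors would be left over. Write
\[
s_h=\frac{\Delta}{b_hL},
\]
so that $F_h=1/L$ corresponds to $S_h=s_h$. Note that $\ell=o(s_h)$ and $ps_h\ge(1+\varepsilon)L'/b_h$.

\begin{lemma}\label{lem:level}
Fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] A.a.s.\ $F_h\ge(1-\eta)/L$ for all $h\in H$.
\item[(b)] With probability $1-O(n^{-2})$, we have $F_h\ge1/(5\kappa\log n)$ for all $h\in H$, and the run is complete at time $\tau$.
\item[(c)] With probability $1-O(n^{-2})$, we have $F_h\le(1+\eta)/L$ for all $h\in H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda$ be either $(1+\eta)L$ or $4\kappa\log n$, and set $t_h=\lfloor n\Delta/(b_h\Lambda)\rfloor$. In both cases $\pi t_h\to\infty$, by~\eqref{eq:sparse}. Fix a doctor $d$. Reveal the marks and scores on her edges, and use the stacks only for the other doctors. Call an open hospital $h\sim d$ \emph{safe} for $d$ if she has a genuine application to $h$ that beats the first $t_h$ entries of its stack. These events are independent for different $h$, and have probability
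\[
p\int_0^1(1-\pi y)^{t_h}\,dy=(1+o(1))\frac{p}{\pi t_h}=(1+o(1))\frac{b_h\Lambda}{\Delta}.
\]
Since $k=o(\Delta)$, she has no safe hospital with probability at most $\exp(-(1-o(1))\Lambda/a_d)$.

If all demands are at most $1/\Lambda$, then $N_h\le t_h$ for every open $h$, and a doctor with a safe hospital cannot have quit by time $\tau$. But $k$ doctors have quit. Markov's inequality gives
\[
\prob\Big(\max_hF_h\le1/\Lambda\Big)\le\frac1k\sum_d\exp\big(-(1-o(1))\Lambda/a_d\big).
\]
For the first choice of $\Lambda$ this is at most $e^{-\eta L/(2\kappa)}=o(1)$, and for the second it is at most $n^{-2}$. Lemma~\ref{lem:flat} now gives the bounds in (a) and~(b). The bound in~(b), together with~\eqref{eq:rounding}, shows that every open hospital has received an application, so the run is complete.

For (c), redefine $t_h=\lceil(1+\eta/2)ns_h\rceil$. For open $h$, let $y_h^*$ be the minimum of $1$ and the first $t_h$ entries of its stack, now used for all doctors. These variables are independent, and
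\[
\prob(y_h^*=1)\le e^{-ps_h}\le e^{-L'/b_h},\qquad\E(py_h^*)\le\frac{p}{\pi t_h}\le\frac{b_hL}{(1+\eta/2)\Delta}.
\]
The probabilities on the left sum to at most $1$, so $j$ or more hospitals have $y_h^*=1$ with probability at most $1/j!$. By Hoeffding's bound, the sum of $py_h^*$ over the open neighbours of a doctor exceeds its mean by $1$ with probability $\exp(-\Omega(\Delta/\ell^2))$. Hence, with probability $1-O(n^{-2})$, at most $\log n$ hospitals have $y_h^*=1$, and
\begin{equation}\label{eq:exposure}
\sum_{h\sim d,\ h\text{ open}}-\log(1-py_h^*)\le(1-\eta/4)\,L/a_d\qquad\text{for all }d\in D.
\end{equation}

Assume these events, together with~\eqref{eq:fresh} and the conclusion of Lemma~\ref{lem:flat}. Suppose that some demand exceeds $(1+\eta)/L$. Then every open $h$ has read at least $t_h$ entries. By Lemma~\ref{lem:decoys}(a), in every stable matching of the genuine market, each hospital with $y_h^*<1$ has a partner of score at most $y_h^*$. In particular, at most $k+\log n$ doctors are unmatched.

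To see that this is unlikely, run the hospital-proposing algorithm on the genuine market in the following form. An unmatched hospital raises a threshold $y_h$, initially $0$, until it reaches the score of its next acceptable doctor or reaches $1$. A doctor $d$ with no offer so far receives one at a rate equal to the growth rate of
\[
z_d=\sum_{h\sim d,\ h\text{ open}}-\log(1-py_h).
\]
By memorylessness, the process can be generated using independent exponential variables $\xi_d$ of mean $1$, with $d$ receiving her first offer when $z_d$ reaches $\xi_d$. (This is Sellke's construction for epidemics~\cite{Sel83}.) The expected number of doctors with $\xi_d>(1-\eta/4)L/a_d$ is at least
\[
k\,e^{\eta L/(4\kappa)}\ge k\,(n/k)^{\eta/(4\kappa^2)},
\]
which is both $\omega(k)$ and $n^{\Omega(1)}$. By Chernoff's bound, with probability $1-O(n^{-2})$ there are more than $k+\log n$ such doctors. In the situation of the previous paragraph, the final thresholds satisfy $y_h\le y_h^*$. By~\eqref{eq:exposure}, none of these doctors receives an offer, which is a contradiction.
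\end{proof}

\subsection{Observation 6}

We now know how much of each stack is read, and this determines the outcome.

\begin{lemma}\label{lem:sparse}
Theorem~\ref{thm:main} holds when $q=p$ satisfies~\eqref{eq:sparse}.
\end{lemma}

\begin{proof}
Fix a small $\eta>0$, and let $t_h^\pm=\lfloor(1\pm\eta)ns_h\rfloor$. By Lemma~\ref{lem:level} (applied with $\eta/2$) and~\eqref{eq:fresh}, a.a.s.\ every open $h$ reads between $t_h^-$ and $t_h^+$ entries. If $\eta$ is small in terms of $\varepsilon$, the probability that some stack has no entry below $1$ among its first $t_h^-$ is at most
\[
\sum_he^{-(1+\varepsilon/2)L'/b_h}\le e^{-\varepsilon L'/(2\kappa)}=o(1).
\]
So a.a.s.\ every open hospital holds a genuine application at time $\tau$. By Lemma~\ref{lem:decoys}(b), the padded algorithm has then found $\mu$.

\emph{The doctors' ranks.} Their sum is $k$ plus the number of entries below $1$ that have been read. This number lies between two binomial variables with means $\pi\sum_{h\text{ open}}t_h^\pm=(1\pm\eta+o(1))\,np\Delta/L$. Since $\eta$ is arbitrary, Chernoff's bound gives the claimed value of $A_D(\mu)$.

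\emph{The hospitals' ranks.} The score $y_h$ of the partner of $h$ lies between the minima of the first $t_h^+$ and the first $t_h^-$ entries of its stack, each capped at $1$. These capped minima are independent across hospitals and have means $(1+O(\eta))/(ps_h)$. Moreover, $p\deg(h)=O(\ell)$ and
\[
\sum_{h\in H}\frac{\deg(h)}{s_h}=L\sum_d\sum_{h\sim d}\frac{b_h}{\Delta}=L\sum_d\frac1{a_d}=nL ,
\]
to which the closed hospitals contribute $O(kL)$. By Hoeffding's bound, a.a.s.
\begin{equation}\label{eq:scores}
\sum_{h\text{ open}}p\deg(h)\,y_h=(1+o(1))\,nL .
\end{equation}
The rank obtained by $h$ is $R_h(y_h)$, where $R_h(y)$ counts its acceptable doctors of score at most $y$. For fixed $y$ this is binomial with mean $p\deg(h)y$. We have
\[
\E\sup_{0\le y\le1}\Big(|R_h(y)-p\deg(h)y|-\eta\,p\deg(h)y\Big)=O(1).
\]
Indeed, by monotonicity we lose at most $2$ by considering only $y=1$ and the points where the mean is an integer. At these points, Chernoff's bound shows that the expected positive parts decay exponentially in the mean. Now sum over $h$ and apply Markov's inequality, recalling that $L\to\infty$. A.a.s.\ the total rank differs from~\eqref{eq:scores} by at most $(\eta+o(1))nL$. This gives $A_H(\mu)=(1+o(1))L$.

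\emph{The core.} We use the standard device of letting one hospital reject everybody~\cite{KMP90,IM05,CT22}. Fix an open hospital $h$. After time $\tau$, let $h$ reject the application it holds and all later ones, and continue until every doctor is held or has quit. The hospital $h$ continues to read the scores of fresh applications from its stack.

If we ignore the applications to $h$, this is a complete run, in some order, of the padded algorithm with $h$ also closed. Replacing $k$ by $k+1$ decreases $L$ by at most $\kappa\log2$ and preserves~\eqref{eq:sparse}. Parts (b) and (c) of Lemma~\ref{lem:level} apply to this market, and (c) covers the closed hospital $h$. By order independence, a.a.s.\ $h$ reads at most $t_h^+$ entries in the whole extended run.

Suppose that the padded algorithm found $\mu$ at time $\tau$ with all open hospitals matched, and that some stable matching $\nu$ has $\nu(h)\ne\mu(h)$. Then $h$ prefers $\nu(h)$ to $\mu(h)$. We claim that $\nu(h)$ submits her genuine application to $h$ in the extended run. Otherwise, the proof of Lemma~\ref{lem:decoys} shows that no genuine application of a pair in $\nu$ is ever rejected. Then none of the $n-k$ doctors matched in $\nu$ quits, although only $n-k-1$ hospitals remain to hold them. This proves the claim.

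Hence, outside an event of probability $o(1)$, if $h$ has two stable partners then the least of the first $t_h^+$ entries of its stack is not among the first $t_h^-$. This has probability $1-t_h^-/t_h^+\le2\eta+o(1)$. As $\eta$ is arbitrary, the expected number of hospitals with two or more stable partners is $o(n)$. If a doctor $d$ has two stable partners, then so does $\mu(d)$. Markov's inequality completes the proof.
\end{proof}

\subsection{Observation 7}

Suppose now that $q\Delta>\ell$. Choose an integer $J=O(\log n)$ such that $p=2^{-J}q$ satisfies $\ell/2<p\Delta\le\ell$. Then~\eqref{eq:sparse} holds, since $LL'=O(\log^2n)$. Generate the preferences by giving each acceptable pair independent uniform numbers $X_{dh},Y_{dh}\in(0,1)$, where doctors prefer small $X$ and hospitals prefer small $Y$. Let $\cM(x,y)$ be the market of acceptable pairs with $X_{dh}\le x$ and $Y_{dh}\le y$. Whenever $xy=2^{-J}$, this is an instance of our model with parameter $p$.

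We would like to replace the full market $\cM(1,1)$ by $\cM(1,2^{-J})$. This needs care, because truncating the hospitals' lists can change the doctor-optimal matching even if all hospitals remain matched. We therefore truncate gradually.

\begin{lemma}\label{lem:window}
The markets $\cM(1,1)$ and $\cM(1,2^{-J})$ have the same stable matchings, a.a.s.
\end{lemma}

\begin{proof}
We start with a deterministic fact. Suppose that the doctor-optimal matching of $\cM(x,1)$ gives every open hospital a partner with $Y\le y$. Then $\cM(x,1)$ and $\cM(x,y)$ have the same stable matchings. Indeed, every stable matching of $\cM(x,1)$ is at least as good for the hospitals, so it lies in $\cM(x,y)$ and is stable there. Consequently every stable matching of $\cM(x,y)$ matches all open hospitals, and no pair with $Y>y$ can block it.

Let $\cM_j=\cM(2^{j-J},2^{-j})$ for $0\le j\le J$. We may regard $\cM_j$ as a genuine market with scores $2^jY_{dh}$. By Lemma~\ref{lem:level}(b) and~\eqref{eq:fresh}, with probability $1-O(n^{-2})$ every open hospital reads $\Omega(n\Delta/\log n)$ entries. The probability that so many entries all exceed $1/2$ is $\exp(-\Omega(\log n\log\log n))$. By Lemma~\ref{lem:decoys}(a) and a union bound, a.a.s.\ the following holds for all $j$: every stable matching of $\cM_j$ gives every open hospital a partner with $Y\le2^{-j-1}$.

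On this event, we show by induction that $\cM(2^{j-J},1)$ and $\cM_j$ have the same stable matchings. For $j=0$ they are the same market. If the claim holds for some $j<J$, then the doctor-optimal matching of $\cM(2^{j-J},1)$ gives every open hospital a partner with $Y\le2^{-j-1}$. Passing to $\cM(2^{j+1-J},1)$ only appends hospitals to the doctors' lists. Deferred acceptance can therefore continue from where it ended, and no hospital becomes worse off. The deterministic fact gives the claim for $j+1$. The case $j=J$ is the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:sparse} we may assume that $q\Delta>\ell$. Apply that lemma to $\cM(1,2^{-J})$, and then Lemma~\ref{lem:window}. A matched hospital gives its partner the same rank in both markets, so only $A_D(\mu)$ remains to be found.

Condition on the acceptable pairs of both markets and on the preference lists of the smaller one. Suppose that a doctor has lists of lengths $i\le i'$ in the two markets, and obtains rank $r$ in the smaller. Her additional hospitals are inserted at uniformly random positions, so her expected rank in the full market is $r(i'+1)/(i+1)$. By Chernoff's bound, a.a.s.\ $(i'+1)/(i+1)=(1+o(1))q/p$ and $i'=O(q\Delta)$ for all doctors. The ranks are conditionally independent, so Hoeffding's bound gives $A_D(\mu)=(1+o(1))(q/p)\cdot p\Delta/L$, a.a.s.
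\end{proof}

\subsection{Observation 8}

Finally, we show that a narrow bottleneck can shield half of the market from the imbalance.

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Let $\Delta=n/2$ and $j=\lceil\Delta/(w\log n)\rceil$. Take two copies of $K_{\Delta,\Delta}$. Choose disjoint edges $d_1h_1,\dots,d_jh_j$ in one copy and $d'_1h'_1,\dots,d'_jh'_j$ in the other, and replace them by the edges $d_ih'_i$ and $d'_ih_i$. The resulting graph is $\Delta$-regular.

A vector $f$ with zero sum equals $c+g$ on one half and $-c+g$ on the other, where $c$ is a constant and $g$ has zero sum on each half. The edges inside the halves contribute at least $(\Delta-2)\|g\|^2$ to $\sum_{d\sim h}(f_d-f_h)^2$. The $2j$ new edges form a matching and contribute at least $4jc^2-2\|g\|^2$. Since $\|f\|^2=4\Delta c^2+\|g\|^2$, we get $\lambda\ge j/\Delta\ge1/(w\log n)$.

Generate the hospitals' preferences from independent uniform scores in $(0,1)$, and give scores to the deleted edges as well. Discard all edges with score above $w/\Delta$. Since $jw/\Delta=o(1)$, a.a.s.\ all the new and all the deleted edges are discarded. The truncated market then coincides with two independent random markets on $K_{\Delta,\Delta}$ with $q=w/\Delta$, one of which has a closed hospital. A.a.s.\ all open hospitals are matched in both. For the first this follows from Theorem~\ref{thm:main}. For the balanced one it follows from~\cite[Theorem~1]{PS25}, which gives a perfect stable matching a.a.s.\ when $q\Delta\ge(1+\varepsilon)\log^2\Delta$. So the doctor-optimal matching $\nu$ of the truncated market is stable in the full market, and $A_H(\mu)\ge A_H(\nu)$.

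In the balanced half, each proposal goes to a uniformly random hospital that the proposer has not yet tried, and the algorithm has ended once every hospital has a proposal. By the coupon-collector bound, a.a.s.\ there are at most $2\Delta\log n$ proposals. So at least $\Delta/2$ hospitals receive at most $4\log n$ of them.

Put $y=w/(32\Delta\log n)$. The scores of successive proposals to each hospital are independent and uniform on $(0,w/\Delta)$, so one of the first $\lfloor4\log n\rfloor$ is below $y$ with probability at most $1/8$. A.a.s.\ this happens at no more than $\Delta/4$ hospitals. By Chernoff's bound, a.a.s.\ every open hospital has at least $w/(64\log n)$ neighbours with score below $y$. Thus at least $\Delta/4$ hospitals obtain rank at least $w/(64\log n)$ in $\nu$, and the theorem follows.
\end{proof}

\end{document}
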